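# A Short Proof of the Characterization of the Convergence Orders of Inexact Perturbed Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^*$ be a zero of a mapping $F$ that is differentiable near $x^*$, with $F'$ continuous and nonsingular at $x^*$. For inexact perturbed Newton iterates converging to $x^*$, Cătinaş characterized the $q$-superlinear convergence and, when $F'$ is Hölder continuous at $x^*$ with exponent $p$, the $q$-order $1+p$. His proof reduces the problem to a theorem of Dembo, Eisenstat and Steihaug.

We give a short proof that uses only the mean value and triangle inequalities. It rests on one estimate for a single step, which is symmetric in the relative residual and the quotient of the errors. Necessity and sufficiency therefore follow together, and no bound on the inverses of the Jacobians at the iterates is needed. The same estimate yields the local linear convergence theorem for these methods.

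**Key words:** Nonlinear systems, inexact Newton methods, inexact perturbed Newton methods, convergence orders, relative residuals.

## 1 Introduction

Let $F:\mathbb R^N\to\mathbb R^N$ be given. We are concerned with the system $F(x)=0$, under the usual assumptions:

**(C1)** $F(x^*)=0$ for some $x^*\in\mathbb R^N$;

**(C2)** $F$ is differentiable on an open ball $U$ centered at $x^*$, and $F'$ is continuous at $x^*$;

**(C3)** the matrix $A=F'(x^*)$ is nonsingular.

In practice the Newton equations are not satisfied exactly. Dennis and Moré [3] characterized the superlinear convergence when the Jacobians are replaced by other matrices. Dembo, Eisenstat and Steihaug [4] considered the *inexact Newton method*

$$\text{(IN)}\qquad F'(x_k)s_k=-F(x_k)+r_k,\qquad x_{k+1}=x_k+s_k,$$

and characterized its convergence orders by the size of $\|r_k\|/\|F(x_k)\|$. Cătinaş [1] allowed errors in the matrix, in the right-hand side and in the linear solver at the same time. This is the *inexact perturbed Newton method*

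$$\text{(IPN)}\qquad \big(F'(x_k)+\Delta_k\big)s_k=-F(x_k)+\delta_k+\hat r_k,\qquad x_{k+1}=x_k+s_k.$$

The main theorem of [1] characterizes the convergence orders of these iterates in terms of $\Delta_k$, $\delta_k$ and $\hat r_k$. The three models were later shown to be equivalent for this purpose [2].

The proof in [1] writes an IPN step as an IN step and then quotes [4], where the analysis is done. The shortest form of that analysis known to us starts from the identity

$$F'(x_k)(x_{k+1}-x^*)=r_k-\big[F(x_k)-F'(x_k)(x_k-x^*)\big];$$

for arguments of this type see [5, Ch. 2] and [6, Lemmas 10–13]. It needs three auxiliary facts:

- an estimate of the Taylor remainder in brackets;
- a uniform bound for $F'(x_k)^{-1}$, from the Banach perturbation lemma;
- two-sided bounds for $\|F(x_k)\|$ in terms of $\|x_k-x^*\|$.

The identity is then estimated once in each direction.

We use instead one application of the mean value inequality, which leads to

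$$|\theta-q|\le\omega\,(2+\theta+q).$$

Here $\theta$ is the relative residual of an arbitrary step taken near $x^*$, $q$ is the quotient of the errors in a fixed weighted norm, and $\omega$ measures the deviation of $F'$ from $A$. As $\theta$ and $q$ enter in the same way, each implication of the theorem is the other one with the letters exchanged. No result on Newton-type methods is used.

Section 2 establishes this inequality and deduces local convergence. Section 3 contains the proof of the main theorem, and Section 4 our conclusions.

We denote by $\|\cdot\|$ an arbitrary norm on $\mathbb R^N$ and its induced operator norm. Following [4], we put $\|y\|_*=\|Ay\|$, which by (C3) is a norm equivalent to $\|\cdot\|$. We write $e_k=x_k-x^*$. For nonnegative sequences, $a_k=\mathcal O(b_k)$ means that, for some $c>0$, $a_k\le c\,b_k$ for all large $k$. The relation $a_k=o(b_k)$ means that this holds for every $c>0$. The mean value inequality [7, 3.2.3] is used in the following form: if $g:[0,1]\to\mathbb R^N$ is differentiable, then $\|g(1)-g(0)\|\le\sup_\tau\|g'(\tau)\|$.

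## 2 A One-Step Estimate and Local Convergence

As in [1], we assume that

**(C4)** the matrices $B_k=F'(x_k)+\Delta_k$ are nonsingular, $k=0,1,\dots$

The results of [1] are stated in terms of the vectors

$$r_k=\Delta_kB_k^{-1}F(x_k)+\big(I-\Delta_kB_k^{-1}\big)(\delta_k+\hat r_k).\tag{1}$$

Since $s_k=B_k^{-1}(-F(x_k)+\delta_k+\hat r_k)$, we have

$$r_k=\delta_k+\hat r_k-\Delta_ks_k=F(x_k)+F'(x_k)s_k.\tag{2}$$

For $x\in U$, let

$$\omega(x)=\sup_{0\le\tau\le1}\big\|\big(F'(x^*+\tau(x-x^*))-A\big)A^{-1}\big\|.$$

Thus $\|(F'(z)-A)y\|\le\omega(x)\|y\|_*$ for every $y$ and every $z$ on the segment $[x^*,x]$. By (C2), $\omega(x)\to0$ as $x\to x^*$.

**Lemma 2.1.** *Assume (C1)–(C3). Let $x\in U$ satisfy $e=x-x^*\ne0$ and $\omega=\omega(x)<1$. Then*

$$\|F(x)-Ae\|\le\omega\|e\|_*,\tag{3}$$

*so that $F(x)\neq0$. Moreover, for every $s\in\mathbb R^N$, the numbers*

$$\theta=\frac{\|F(x)+F'(x)s\|}{\|F(x)\|},\qquad q=\frac{\|e+s\|_*}{\|e\|_*}$$

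*satisfy*

$$|\theta-q|\le\omega\,(2+\theta+q).\tag{4}$$

*Proof.* Relation (3) is the mean value inequality for $g(\tau)=F(x^*+\tau e)-\tau Ae$. Since $\|s\|_*\le(1+q)\|e\|_*$, it gives

$$\|F(x)+F'(x)s-A(e+s)\|\le\|F(x)-Ae\|+\|(F'(x)-A)s\|\le\omega(2+q)\|e\|_*.$$

Put $f=\|F(x)\|/\|e\|_*$. By the reverse triangle inequality, the two estimates imply $|f-1|\le\omega$ and $|\theta f-q|\le\omega(2+q)$. Hence

$$|\theta-q|\le\theta|1-f|+|\theta f-q|\le\omega(2+\theta+q).\qquad\square$$

We write $\omega_k,\theta_k,q_k$ for these numbers when $x=x_k$ and $s=s_k$. By (2),

$$\theta_k=\frac{\|r_k\|}{\|F(x_k)\|},\qquad q_k=\frac{\|e_{k+1}\|_*}{\|e_k\|_*}.$$

Inequality (4) may also be written as

$$\frac{1-\omega}{1+\omega}\le\frac{1+q}{1+\theta}\le\frac{1+\omega}{1-\omega}.\tag{5}$$

The local convergence theorem follows from this form. It is not needed in Section 3.

**Theorem 2.1** [1, Th. 2.2]. *Assume (C1)–(C4) and $0\le\eta_k\le\eta_{\max}<t<1$ for all $k$. There is an $\varepsilon>0$ such that IPN iterates with $\|e_0\|\le\varepsilon$ and $\|r_k\|\le\eta_k\|F(x_k)\|$ for all $k$ converge to $x^*$, with*

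$$\|e_{k+1}\|_*\le t\|e_k\|_*,\qquad k=0,1,\dots$$

*Proof.* Choose a ball $V=\{x:\|x-x^*\|_*\le\rho\}\subset U$, with $\rho>0$, on which $\omega<1$ and

$$\frac{1+\omega}{1-\omega}\le\frac{1+t}{1+\eta_{\max}}.$$

Take $\varepsilon=\rho/\|A\|$, so that $x_0\in V$. If $x_k\in V$ and $x_k\neq x^*$, then (5) gives $q_k\le t$. If $x_k=x^*$, then $Ae_{k+1}=r_k=0$. In both cases $\|e_{k+1}\|_*\le t\|e_k\|_*$ and $x_{k+1}\in V$, and induction completes the proof. $\square$

**Remark 2.1.** The identification (2) is due to Cătinaş [1]. The weighted norm comes from [4], where the residual is split in a similar way and where variants of the two halves of (4) are derived separately. Comparing with the fixed matrix $F'(x^*)$ goes back to [3], and absorbing a small term into the left-hand side is a standard device (see, e.g., [8, Th. 2.1]). Our contribution is the symmetric inequality (4), which we have not seen stated, and the proofs based on it. $\square$

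## 3 High Convergence Orders of the Perturbed Iterates

A sequence $x_k\to x^*$ converges *$q$-superlinearly* if $\|e_{k+1}\|=o(\|e_k\|)$, and *with $q$-order at least $1+p$* if $\|e_{k+1}\|=\mathcal O(\|e_k\|^{1+p})$. The derivative $F'$ is *Hölder continuous at $x^*$ with exponent* $p\in(0,1]$ if $\|F'(x)-A\|\le L\|x-x^*\|^p$ for some $L\geq 0$ and all $x$ near $x^*$. In that case, for such $x$,

$$\omega(x)\le L\|A^{-1}\|\,\|x-x^*\|^p.\tag{6}$$

We now prove the main theorem.

**Theorem 3.1** [1, Th. 3.2]. *Assume (C1)–(C4), let the IPN iterates converge to $x^*$, and define $r_k$ by (1).*

(a) *The convergence is $q$-superlinear if and only if $\|r_k\|=o(\|F(x_k)\|)$.*

(b) *If $F'$ is Hölder continuous at $x^*$ with exponent $p\in(0,1]$, then the convergence has $q$-order at least $1+p$ if and only if $\|r_k\|=\mathcal O(\|F(x_k)\|^{1+p})$.*

*Proof.* If $x_k=x^*$, then $F(x_k)=0$ and $r_k=Ae_{k+1}$. At such an index, each of the four bounds being compared says exactly that $e_{k+1}=0$. We may therefore restrict attention to the indices with $x_k\ne x^*$.

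For large $k$ we have $\omega_k\le\frac12$. Then (3) shows that $\|F(x_k)\|$, $\|e_k\|_*$ and $\|e_k\|$ are within constant factors of one another, and (4) gives

$$\theta_k\le3q_k+4\omega_k,\qquad q_k\le3\theta_k+4\omega_k.\tag{7}$$

Since $\omega_k\to0$, we have $q_k\to0$ if and only if $\theta_k\to0$, which is (a). In the Hölder case $\omega_k=\mathcal O(\|e_k\|^p)$ by (6). Hence $q_k=\mathcal O(\|e_k\|^p)$ if and only if $\theta_k=\mathcal O(\|e_k\|^p)$, which is (b). $\square$

**Remark 3.1.** The only matrix whose inverse enters the estimates is $A$. The role of the Banach lemma is taken by the scalar passage from (4) to (7). Condition (C4) serves only to write $r_k$ in the form (1). If $r_k$ is defined by (2), the proofs hold without it. In particular, taking $\Delta_k=0$ and $\delta_k=0$ proves the characterization of the $q$-orders in [4]. $\square$

The lemma also describes the rate when the convergence is not superlinear.

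**Corollary 3.1.** *Assume (C1)–(C4), and let the IPN iterates converge to $x^*$ with $x_k\ne x^*$ for all large $k$. Then*

$$\limsup_{k\to\infty}\frac{\|e_{k+1}\|_*}{\|e_k\|_*}=\limsup_{k\to\infty}\frac{\|r_k\|}{\|F(x_k)\|}$$

*in $[0,+\infty]$, and the same equality holds for the lower limits.*

*Proof.* By (5), $(1+q_k)/(1+\theta_k)\to1$. $\square$

## 4 Conclusions

Near a zero satisfying (C1)–(C3), the relative residual of any step and the weighted error quotient of that step control each other through the symmetric inequality (4). The characterization of the $q$-superlinear convergence of IPN iterates, that of the $q$-order $1+p$ under Hölder continuity, and the local convergence theorem each follow from it in a few lines, under the original hypotheses. The applications to Krylov solvers in [1] can therefore use these theorems unchanged.
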